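# Exact Sample-Size Thresholds for the Median Outer Product of Gradients in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The median outer product of gradients fits a kernel-weighted median regression at each observation and extracts the leading singular vector of the slopes. Its existing theory needs a shrinking bandwidth, and hence $p=o(\log n)$, yet it is run with a bandwidth of order $\sqrt p$. We determine the sample size it needs under Gaussian predictors when a global median fit carries no signal. For a U-shaped symmetric link, its correlation with the index jumps from zero to one at an explicit multiple of $p^3$. Taking the square root of the default bandwidth lowers this to an explicit multiple of $p^2$, while sparse aggregation with $s$ loadings gives about $sp^2$. Centering the slopes, with held-out target points and a slightly smoothed loss, makes $p^{1+\varepsilon}$ observations sufficient. We find the exact limiting correlation for every Hermite rank $k\ge2$. For symmetric models, the centered estimator reaches the order $p^{k/2}$.

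## 1 Introduction

The outer product of gradients (OPG) of Xia et al. (2002) is a standard estimator of the direction $\beta$ in a single index model. It is attractive because it can detect symmetric links, which global linear fits miss. Kong and Xia (2014) developed a quantile version. The smOPG procedure of Soale, Lukman and Ali (2026) uses local median slopes and selects variables from a sparse rank-one approximation of the slope matrix.

The theory for smOPG assumes a bandwidth $\gamma\to0$ with $n\gamma^{p+2}\to\infty$, which forces $p=o(\log n)$. The algorithm instead sets $\gamma$ to the average distance between observations, about $\sqrt{2p}$. This raises a natural question. *With a kernel this wide, can the method still detect a symmetric link, and how many observations does it need?*

High-dimensional results for gradient outer products give sufficient conditions for other estimators. Cai, Xia and Hang (2023) modify the local linear smoother to allow diverging $p$. Yuan et al. (2023) estimate Gaussian-smoothed gradients by reweighting, and their bound for polynomial links of degree $r$ becomes useful at $n\gg p^{2r}$. Zhu et al. (2026) show that kernel ridge gradients on the hypercube recover the directions visible at degree $k$ from $p^{k+\delta}$ observations. These works allow several indices. Exact thresholds are known for explicit weighted covariance matrices (Lu and Li, 2020), but we know of none for an estimator built from local regressions.

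We answer the question for Gaussian predictors and unpenalized local fits. We obtain the exact limiting correlation for every bandwidth of order $p^{1/4}$ or larger, and we locate the threshold for sparse aggregation. The obstruction is a single error vector shared by all local fits. Centering removes it and leads to a second exact transition. The resulting order $p^{k/2}$ is the square root of the order $p^k$ above. It was previously attained by Hermite tensor estimators (Damian et al., 2024).

Section 2 explains what a wide kernel does. Sections 3 and 4 describe the population slopes and the estimators. Section 5 states the thresholds, and Section 6 concludes. All proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathrm{He}_j$ for the monic Hermite polynomials. The symbols $\lesssim$ and $\gtrsim$ hide constants.

## 2 The Case for a Wide-Kernel Analysis

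Let $X\sim N(0,I_p)$, and consider the kernel $\exp(-\|x-x_0\|^2/\gamma^2)$ at a target point $x_0$. Put

$$
\theta=\frac{2}{\gamma^2+2},\qquad 
w_\mu(x)=(1-\theta)^{-p/2}\exp\Big\{\frac{\|x\|^2}{2}-\frac{\|x-\mu\|^2}{2(1-\theta)}\Big\}.
$$

The function $w_\mu$ is the density ratio of $N(\mu,(1-\theta)I)$ to $N(0,I)$. Completing the square shows that the kernel is proportional in $x$ to $w_{\theta x_0}(x)$. A local fit is therefore a global fit under a shifted Gaussian design. Yuan et al. (2023) use a closely related change of measure.

The default bandwidth gives $\theta\sim1/p$, so the design moves by only about $\beta^\top x_0/p$ along the index. For a symmetric link, this shift is the only source of a nonzero population slope. Meanwhile, all fits use nearly the same data, so their errors, of length about $\sqrt{p/n}$, do not average out. Comparing the two sizes suggests a threshold of order $p^3$.

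A narrower kernel increases the shift, but it inflates variances by about $\mathbb E w_0^2=(1-\theta^2)^{-p/2}$. This factor stays bounded when $\gamma\gtrsim p^{1/4}$, which is the range we study.

## 3 Local median slopes under a wide kernel

Let $\|\beta\|=1$ and $T=\beta^\top X$.

**Assumption 1.** Given $X$, the response $Y$ has density $f(y\mid T)$. The function $f$ does not depend on $p$, is bounded, and is Lipschitz in $y$ uniformly in its second argument. The marginal density of $Y$ at its median is $f_0>0$.

No moment of $Y$ is required. Slopes are unaffected by a shift of $Y$, so we take the median of $Y$ to be zero. Define

$$
\tau=\mathbb E(T\mid Y=0),\qquad v=\operatorname{Var}(T\mid Y=0)>0,\qquad \alpha_j=\mathbb E\{\operatorname{sgn}(Y)\mathrm{He}_j(T)\}.
$$

**Assumption 2.** The rank $k=\min\{j:\alpha_j\neq0\}$ satisfies $2\le k<\infty$.

This rank is the information exponent (Dudeja and Hsu, 2018; Ben Arous et al., 2021) of $\operatorname{sgn}(Y)$. The condition $k\ge2$ says that the global median regression has slope zero.

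We call the model *symmetric* if $f(y\mid t)=f(y\mid -t)$. The main example is the *U-shaped model* $Y=g(T)+e$. Here $g$ is even and strictly increasing on $[0,\infty)$, and $e$ is independent of $X$ with a positive Lipschitz density, such as a normal–Cauchy mixture. Then $\mathbb E\{\operatorname{sgn}(Y)\mid T\}$ is strictly increasing in $T^2$, so $\alpha_2>0$ and $k=2$.

Set $m=\lfloor k/2\rfloor$, $\kappa=(-1/2)^m/m!$, and

$$
A_0=\frac{\kappa(\alpha_{2m+1}-\tau\alpha_{2m})}{v},\qquad A_1=-\frac{2m\kappa\,\alpha_{2m}}{v}.
$$

These constants are not both zero. We have $A_1=0$ for odd $k$, and $A_0=0$ for symmetric models. Let $b(x_0)$ be the slope that minimizes the population criterion $\mathbb E[w_{\theta x_0}(X)\{|Y-a-b^\top X|-|Y|\}]$ over $(a,b)$.

**Theorem 1.** *Under Assumptions 1–2, there is $r_0>0$ with the following property. If $z=\beta^\top x_0$ and $\theta(1+|z|)\le r_0$, the minimizer is unique and*

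$$
b(x_0)=\frac{\theta^m}{2f_0}\Big\{A_0+A_1z+O\big(\theta(1+|z|)^{m+1}\big)\Big\}\beta .
$$

*The constants depend only on $f$.*

The proportionality to $\beta$ is an instance of the principle of Li and Duan (1989). The size is $\theta^{\lfloor k/2\rfloor}$, rather than $\theta^{k-1}$, because the kernel also shrinks the variance through its dependence on $\|X\|$. Joshi et al. (2025) identified the same role for $\|X\|$ in tensor methods.

## 4 Sample-level estimation

Let $(x_j,y_j)$, $j\le n$, be an independent sample. Let $\hat b_i$ be the slope that minimizes

$$
\sum_{j\ne i}\exp(-\|x_j-x_i\|^2/\gamma^2)\,\big|y_j-a-b^\top(x_j-x_i)\big|,
$$

taking the shortest slope in case of ties. Let $\mathbf B$ have rows $\hat b_i^\top$. We study three ways of aggregating local slopes.

1. **Rank-one aggregation.** The estimator $\hat\Gamma$ is the leading right singular vector of $\mathbf B$.
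2. **Sparse aggregation.** Let $\mathcal A=\operatorname{supp}(\beta)$ have size $s$. The set $\hat{\mathcal A}$ is the support of a maximizer of $\|\mathbf B\Gamma\|$ over unit vectors with at most $s$ nonzero entries.
3. **Centered aggregation.** Take $N$ independent target points from $N(0,\delta^2I)$, independently of the sample, where $0<\delta\le1$. Fit a slope at each one with the smoothed loss defined below, and subtract the average slope. The estimator $\hat\Gamma_c$ is the leading right singular vector of the resulting matrix. When $\delta=1$, the targets can be held-out predictors.

### 4.1 Implementation issues

The smoothed loss is $|\cdot|_h=|\cdot|*K_h$, where $K_h(u)=h^{-1}(1-|u|/h)_+$. The `conquer` package, on which smOPG is built, also uses a convolution-smoothed loss.

We omit the term $j=i$ for a reason. When $\gamma^2<p/\log n$, its weight exceeds the sum of all the others with high probability. The fitted plane must then pass through $(x_i,y_i)$, however extreme $y_i$ is. At the default bandwidth the omission makes no difference (Corollary 1).

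## 5 Theoretical properties

We let $p\to\infty$ under Assumptions 1–2 and the following conditions, in which $\varepsilon\in(0,1/2)$ is fixed.

- **(C1)** $p\theta^2\to L\in[0,\infty)$.
- **(C2)** $p^{1+\varepsilon}\le n\le p^{1/\varepsilon}$, and the smoothing parameter is $h=p^{1+\varepsilon/3}/n$.

Condition (C1) covers the bandwidths $\gamma\gtrsim p^{1/4}$. Condition (C2) makes the local fits stable without a penalty. The critical sample size is

$$
n_*=\frac{p\,e^{p\theta^2/2}}{(A_0^2+A_1^2)\,\theta^{2m}} .
$$

### 5.1 The threshold for rank-one aggregation

**Theorem 2.** *Let $\pi_0=A_0^2/(A_0^2+A_1^2)$. Suppose that $n/n_*\to\rho\in[0,\infty]$ and $(\rho,\pi_0)\neq(1,0)$. Then*

$$
(\beta^\top\hat\Gamma)^2\ \xrightarrow{P}\ \frac12+\frac{\rho-1}{2\sqrt{(\rho-1)^2+4\pi_0\rho}},
$$

*where the limit is $1$ if $\rho=\infty$.*

For odd $k$ the limit is $\rho/(1+\rho)$. For a symmetric model it is $0$ when $\rho<1$ and $1$ when $\rho>1$.

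Within (C1), $n_*$ is smallest at $p\theta^2=2m$. This gives

$$
\gamma_{\rm opt}\sim(2p/m)^{1/4},\qquad n_*\sim\frac{(e/2m)^m}{A_0^2+A_1^2}\,p^{m+1}.
$$

For the U-shaped model,

$$
n_*\sim\Big(\frac v{\alpha_2}\Big)^2p^3\quad\text{at }\gamma=(2p)^{1/2},\qquad\quad 
n_*\sim\frac e2\Big(\frac v{\alpha_2}\Big)^2p^2\quad\text{at }\gamma=(2p)^{1/4}.
$$

### 5.2 Aggregate support recovery

**Theorem 3.**

*(a) If $\min_{j\in\mathcal A}|\beta_j|\gtrsim s^{-1/2}$ and $n\gtrsim p^\varepsilon\max(s\theta^{-2m},\,p\theta^{-m})$, then $\Pr(\hat{\mathcal A}=\mathcal A)\to1$.*

*(b) If $p^\varepsilon\le s\le p^{1-\varepsilon}$ and $p^{2+\varepsilon}/s\lesssim n\lesssim s\theta^{-2m}$, then $\Pr(\hat{\mathcal A}=\mathcal A)\to0$.*

Sparsity thus replaces one factor of $p$ in $n_*$ by $s$. It leaves the factor $\theta^{-2m}$ untouched.

**Corollary 1.** *Compute the slopes as in Algorithm 1 of Soale et al. (2026), with local penalty zero. That is, standardize the predictors, use the average pairwise distance as the bandwidth, and retain the term $j=i$. Then Theorems 2 and 3 hold with $\theta=1/p$.*

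For the U-shaped model, this selector succeeds under the signal condition in (a) once $n\gtrsim sp^{2+\varepsilon}$. For $s$ as in (b), it fails at $n\asymp sp^2$.

### 5.3 The threshold after centering

**Theorem 4.** *Suppose that the model is symmetric, $\delta\theta\sqrt p\le p^{-\varepsilon}$, $N/p\to\infty$ and $N\le p^{1/\varepsilon}$. Suppose also that*

$$
\frac1{v^2}+\frac{n}{\theta^2n_*}\to\ell\in(0,\infty].
$$

*Then $(\beta^\top\hat\Gamma_c)^2$ converges in probability to $0$ if $\ell\le2$, and to $1-1/(\ell-1)$ if $\ell>2$. The same holds for the unsmoothed loss if $h=o(\delta\theta^m)$.*

Centering therefore multiplies the relevant sample size by $\theta^2$. For $k=2$, condition (C2) forces $\ell=\infty$. In particular, at $\gamma=\sqrt{2p}$ and $\delta=1$, the requirement falls from order $p^3$ to $p^{1+\varepsilon}$.

For even $k\ge4$ and $\gamma\asymp p^{1/4}$, consistency holds if and only if $n/p^{k/2}\to\infty$. This is the order of the statistical query and low-degree lower bounds of Damian et al. (2024), applied to the response $\operatorname{sgn}(Y)$.

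**Remark 1.** The limit in Theorem 4 coincides with the overlap formula for a spiked covariance matrix of aspect ratio one (Paul, 2007). The term $v^{-2}$ is the relative sampling variance of a median slope along $\beta$. If $v<2^{-1/2}$, this variance alone produces a positive correlation at $n=p^{1+\varepsilon}$, whatever the value of $k$.

**Remark 2.** By rotational invariance, the parts of $\hat\Gamma$ and $\hat\Gamma_c$ orthogonal to $\beta$ have maximal entry $O_P(\sqrt{\log p/p})$. Suppose the limit in Theorem 2 or 4 is positive and $\min_{j\in\mathcal A}|\beta_j|\gg\sqrt{\log p/p}$. Then the $s$ largest absolute loadings identify $\mathcal A$ with probability tending to one.

## 6 Conclusion

The median OPG detects symmetric links from polynomially many observations, even with a kernel that barely localizes. The default tuning nevertheless costs $p^3$ observations for a U-shaped link, where a centered version needs only $p^{1+\varepsilon}$.

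Our results assume independent Gaussian predictors, $n\ge p^{1+\varepsilon}$ and no local penalty. The bandwidth $\gamma_{\rm opt}$ is shown to be optimal only within (C1). Narrower kernels, correlated predictors and positive local penalties remain open.

## Appendix of Proofs

For $\mu\in\mathbb R^p$, write $t=\beta^\top\mu$, $Z=Z_\mu=(1,X-\mu)$ and $\vartheta=(a,b)$. Recentering the predictors does not affect slopes. Define

$$
M(\vartheta,\mu)=\mathbb E[w_\mu\operatorname{sgn}(Y-\vartheta^\top Z)ZZ^\top],\qquad 
H(\vartheta,\mu)=2\,\mathbb E[w_\mu f(\vartheta^\top Z\mid T)ZZ^\top].
$$

Let $S$ be the first column of $M$. The population criterion is convex, with gradient $-S$ and Hessian $H$. The subscript $22$ denotes the lower right $p\times p$ block.

### Proof of Theorem 1

Let $H_0=2\mathbb E[f(0\mid T)Z_0Z_0^\top]$. On the span of $(1,0)$ and $(0,\beta)$ it equals
$2f_0\begin{pmatrix}1&\tau\\ \tau&v+\tau^2\end{pmatrix}$, and on the orthogonal complement it equals $2f_0I$.

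Since $f$ is Lipschitz, $H$ is Lipschitz in $\vartheta$ with a dimension-free constant. Also, $H(0,\mu)$ is determined by three univariate Gaussian integrals that are smooth in $(t,\theta)$. Hence, for small $|t|+\theta$,

$$
\|H(\vartheta,\mu)-H_0\|\le C(\|\vartheta\|+|t|+\theta).\tag{1}
$$

Let $\zeta(u)=\mathbb E\{\operatorname{sgn}(Y)\mid T=u\}$ and $U(t,\theta)=\mathbb E\zeta(t+\sqrt{1-\theta}\,T)$. Differentiating the Gaussian density gives

$$
S(0,\mu)=\big(U,\,(1-\theta)U_t\beta\big),\qquad M(0,\mu)_{22}=(1-\theta)UI+(1-\theta)^2U_{tt}\beta\beta^\top.\tag{2}
$$

The function $U$ is smooth near the origin, satisfies $U_\theta=-U_{tt}/2$, and has $\partial_t^jU(0,0)=\alpha_j$. Thus $\partial_t^i\partial_\theta^lU(0,0)=(-1/2)^l\alpha_{i+2l}$. With $d=|t|+\theta$, Taylor's theorem yields

$$
\begin{aligned}
U&=\kappa\alpha_{2m}\theta^m+O(d^{m+1}),\\
U_t&=\kappa\theta^{m-1}(\alpha_{2m+1}\theta-2m\alpha_{2m}t)+O(d^{m+1}),\\
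U_{tt}&=vA_1\theta^{m-1}+O(d^m).
\end{aligned}\tag{3}
$$

By (1), the criterion is strongly convex on a ball of fixed radius. Its gradient at zero is $O(d^m)$. It therefore has a unique minimizer $\vartheta(\mu)=\{H_0^{-1}+O(d)\}S(0,\mu)$.

Under the reweighted law, the part of $X-\mu$ orthogonal to $\beta$ is symmetric and independent of $(T,Y)$. Uniqueness then forces the slope to be parallel to $\beta$. Finally, the slope component of $2f_0H_0^{-1}S(0,\mu)$ is $\{(1-\theta)U_t-\tau U\}\beta/v$. Substituting (3) with $t=\theta z$ proves the theorem. ∎

### Three lemmas on the local fits

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(p^{-D})$ for every $D$. We write $\xi\prec a$, or $\xi=O_\prec(a)$, if $\|\xi\|\le p^\eta a$ w.o.p. for every fixed $\eta>0$. Put $\sigma=\sqrt{p/n}$, $\Lambda=(\log p)^{2/3}$ and $R=2\sqrt L+1$. By (C2), $\sigma\le p^{-\varepsilon/2}$ and $\sigma^2\le h\le p^{-\varepsilon/6}\sigma$.

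Define the convex set

$$
\mathcal G=\Big\{\mu:\ \|\mu\|\le R,\ |\beta^\top\mu|\le\theta\Lambda,\ \max_j|\mu^\top x_j|\le\Lambda\Big\}.
$$

If $x_0\sim N(0,\delta^2I)$ is independent of the sample and $\delta\le1$, then $\theta x_0\in\mathcal G$ w.o.p. Gaussian integration gives, for fixed $q$ and large $p$,

$$
\mathbb Ew_\mu^q\le C_qe^{C_q\|\mu\|^2},\qquad 
\mathbb Ew_\mu w_\nu=(1-\theta^2)^{-p/2}\exp\Big\{\frac{2\mu^\top\nu-\theta(\|\mu\|^2+\|\nu\|^2)}{2(1-\theta^2)}\Big\}.\tag{4}
$$

Let $\psi$ be the derivative of $|\cdot|_h$. Then $|\psi|\le1$, $\psi'=2K_h$, and $\psi=\operatorname{sgn}$ outside $[-h,h]$. With $\mathbb P_n$ denoting the sample average, put

$$
M_n=\mathbb P_n[w_\mu\psi(Y-\vartheta^\top Z)ZZ^\top],\qquad H_n=\mathbb P_n[w_\mu\psi'(Y-\vartheta^\top Z)ZZ^\top].
$$

Let $S_n$ be the first column of $M_n$, and let $\Delta=(\mathbb P_n-\mathbb E)[w_0\operatorname{sgn}(Y)Z_0Z_0^\top]$.

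**Lemma 1.** *W.o.p., the following hold uniformly over $\mu\in\mathcal G$ and $\|\vartheta\|\le1$.*

*(i) $M_n-M\prec\sigma$ and $\|H_n-H\|\le p^{-\varepsilon/7}$.*

*(ii) If $\|\mu\|+\|\vartheta\|\le p^{-\varepsilon/3}$, then $\|M_n-M-\Delta\|=o(\sigma)$.*

*(iii) If $\|\vartheta\|\le1/2$, then $\mathbb P_n[w_\mu\mathbb 1\{|Y-\vartheta^\top Z|\le2h\}]\le Ch$.*

*Proof.* For $\|\mu\|\le R$,

$$
\log w_\mu(x)=\frac{\mu^\top x-\theta(\|x\|^2-p)/2}{1-\theta}+O(1).
$$

Hence, w.o.p., $\|x_j\|\le2\sqrt p$ and $w_\mu(x_j)\le\Omega:=e^{3\Lambda}=p^{o(1)}$ for all $j$ and all $\mu\in\mathcal G$. We may therefore replace $w_\mu$ by $\min(w_\mu,\Omega)$ and let $\mu$ range over the ball of radius $R$. Since $\Pr(w_\mu>\Omega)\le e^{-c\Lambda^2}$, (4) shows that this changes expectations by less than any power of $p$. Smoothing changes them by $O(h)$.

Fix $\mu$, $\vartheta$ and a unit vector $u$. Let $\xi$ be a summand of the quadratic form at $u$ of $M_n$, of $H_n$, or of $M_n-\mathbb P_n[w_0\operatorname{sgn}(Y)Z_0Z_0^\top]$. For $q\ge2$ we have $\mathbb E|\xi|^q\le q!\,K^q\eta$, where respectively

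$$
(K,\eta)=(C\Omega,1),\qquad(C\Omega/h,\,h),\qquad(C\Omega,\,p^{-\varepsilon/6}).
$$

The first two bounds use Gaussian moments of $u^\top Z$ and the boundedness of $f$. For the third, which concerns the range in (ii), note that

$$
\Pr\{\psi(Y-\vartheta^\top Z)\ne\operatorname{sgn}Y\mid X\}\le C(h+|\vartheta^\top Z|),\qquad \mathbb E(w_\mu-w_0)^4\le C\|\mu\|^4 .
$$

These give $\mathbb E\xi^2\le C\Omega^2p^{-\varepsilon/3}$, and then we use $\mathbb E|\xi|^q\le(\mathbb E\xi^2\,\mathbb E\xi^{2q-2})^{1/2}$.

By Bernstein's inequality, the average deviates from its mean by at most $CK(\sqrt{\eta x/n}+x/n)$ with probability $1-2e^{-x}$. For $x=p\log^2p$, the three deviations are $O_\prec(\sigma)$, $O_\prec(p^{-\varepsilon/6})$ and $O_\prec(p^{-\varepsilon/12}\sigma)$. All quantities are $p^{O(1)}$-Lipschitz in $(\mu,\vartheta,u)$. A union bound over a net of size $e^{O(p\log p)}$ proves (i) and (ii).

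For (iii), use $\mathbb 1\{|r|\le2h\}\le h\sum_{l=-2}^2K_h(r-lh)$ and the boundedness of the first diagonal entry of $H_n$. ∎

**Lemma 2.** *W.o.p., uniformly over $\mu\in\mathcal G$, the criterion $\mathbb P_n[w_\mu|Y-\vartheta^\top Z|_h]$ has a unique minimizer $\tilde\vartheta=(\tilde a,\tilde b)$, and*

$$
\tilde\vartheta-\vartheta(\mu)\prec\sigma,\qquad \tilde\vartheta=\{H_0^{-1}+O(p^{-\varepsilon/7})\}S_n(0,\mu).
$$

*Suppose an $\eta$-Lipschitz function with $\eta=o(1)$ is added to the smoothed or unsmoothed criterion, and the sum is convex. Then every minimizer of the sum lies within $C\eta$ or $C(\eta+h)$ of $\tilde\vartheta$, respectively.*

*Proof.* By (1) and Lemma 1, $H_n\succeq cI$ on a ball of fixed radius, and $S_n(\vartheta(\mu),\mu)\prec\sigma$. This gives uniqueness and the first bound. The second follows from $S_n(0,\mu)=\int_0^1H_n(u\tilde\vartheta,\mu)\,du\;\tilde\vartheta$.

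Next, $0\le|r|_h-|r|\le h\mathbb 1\{|r|\le h\}$. By Lemma 1(iii), the two criteria differ by at most $Ch^2$ on the ball. At a small distance $r$ from $\tilde\vartheta$, the perturbed criterion exceeds its value at $\tilde\vartheta$ by at least $cr^2/2-\eta r$, less $Ch^2$ in the unsmoothed case. This is positive at the stated radii, and convexity finishes the proof. ∎

The next lemma uses the leave-one-out covariance argument of Rogers and Wagner (1978).

**Lemma 3.** *Fix $\mu$ with $\|\mu\|\le R$ and $|\beta^\top\mu|\le\theta\Lambda$. Let $\hat b$ and $b$ be the unsmoothed sample and population slopes at $\mu$. Uniformly in such $\mu$,*

$$
\mathbb E\min\{1,(\beta^\top\hat b-\beta^\top b)^2\}\le p^{o(1)}(h^2+1/n).
$$

*Proof.* We have $\mu\in\mathcal G$ w.o.p. Put

$$
u=H(\vartheta(\mu),\mu)^{-1}(0,\beta),\qquad \xi_j(\vartheta)=w_\mu(x_j)\psi(y_j-\vartheta^\top Z_j)\,u^\top Z_j,\qquad \bar\xi(\vartheta)=\mathbb E\xi_j(\vartheta).
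$$

Taylor expansion and Lemma 2 give $\bar\xi(\tilde\vartheta)=-\beta^\top(\hat b-b)+O_\prec(h)$.

Let $\vartheta^j$ and $\vartheta^{jl}$ be the smoothed fits with the indicated observations deleted. By Lemma 2, they lie within $O_\prec(\sqrt p/n)$ of $\tilde\vartheta$. Deleting observation $j$ thus moves its fitted value by $O_\prec(p/n)$, which is at most $h$ w.o.p. So $\xi_j(\tilde\vartheta)=\xi_j(\vartheta^j)$ unless $|y_j-\tilde\vartheta^\top Z_j|\le2h$.

We have $\sum_j\xi_j(\tilde\vartheta)=0$ and $\max_j|u^\top Z_j|\prec1$, and $\bar\xi$ is Lipschitz. Lemma 1(iii) therefore gives

$$
\bar\xi(\tilde\vartheta)=-\frac1n\sum_jD_j+O_\prec(h),\qquad D_j=\xi_j(\vartheta^j)-\bar\xi(\vartheta^j).
$$

Clearly $\mathbb ED_j^2\le C$. For $j\ne l$, put $D_j^l=\xi_j(\vartheta^{jl})-\bar\xi(\vartheta^{jl})$. Both $D_j$ and $D_j^l$ have mean zero given all observations except $j$, and $D_l^j$ does not involve observation $j$. Hence

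$$
\mathbb ED_jD_l=\mathbb E(D_j-D_j^l)(D_l-D_l^j)\le\mathbb E\{\xi_j(\vartheta^j)-\xi_j(\vartheta^{jl})\}^2 .
$$

Since $\int\{\psi(y-a)-\psi(y-a')\}^2dy\le4(a-a')^2/h$, the right side is at most

$$
C\,\mathbb E\min\{1,\|\vartheta^j-\vartheta^{jl}\|^2/h\}\le \frac{p^{1+o(1)}}{n^2h}\le\frac Cn .
$$

Thus $n^{-1}\sum_jD_j$ has second moment $O(1/n)$, which proves the lemma. ∎

### Proof of Theorem 2

*Step 1: linearization.* Put $\mu_i=\theta x_i$, $T_i=\beta^\top x_i$, and

$$
\phi(x_0;x,y)=w_{\theta x_0}(x)\psi(y)x-\mathbb E[w_{\theta x_0}(X)\psi(Y)X],\qquad e_i=\frac1{n-1}\sum_{j\ne i}\phi(x_i;x_j,y_j).
$$

For the sample without observation $i$,

$$
S_n(0,\mu_i)-S(0,\mu_i)=(\nu_i,\,e_i-\nu_i\mu_i)+O(h),
$$

where $\nu_i$ is the centered average of $w_{\mu_i}(x_j)\psi(y_j)$. By (C1), $\mathbb Ee^{C\|\mu_i\|^2}$ is bounded for each fixed $C$. Hence (4) gives $\mathbb E\nu_i^2+\mathbb E(\beta^\top e_i)^2\lesssim1/n$ and $\mathbb E\|e_i\|^2\lesssim\sigma^2$.

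Apply Lemma 2 for each $i$ and take a union bound. The matrix $2f_0H_0^{-1}$ is the identity on slopes orthogonal to $\beta$. Using (2) and (3), we obtain

$$
2f_0\hat b_i=\theta^m(A_0+A_1T_i)\beta+e_i+r_i,\qquad \frac1n\sum_i\|r_i\|^2=o_P(\theta^{2m}+\sigma^2).\tag{5}
$$

*Step 2: the shared error.* Let $\bar\phi$ be the average of $\phi$ over $x_0\sim N(0,I)$, and put $\tilde\phi=\phi-\bar\phi$. Let $\bar e=n^{-1}\sum_j\bar\phi(x_j,y_j)$, and define $\tilde e_i$ like $e_i$ with $\tilde\phi$ in place of $\phi$. Then $e_i-\bar e-\tilde e_i$ has $L^2$ norm $O(\sqrt p/n)$.

Both $\mu_1^\top\mu_2$ and $\theta\|\mu_1\|^2$ tend to zero in probability. Also, $\psi(Y)^2\|X\|^2/p\to1$ in $L^2$, and the centering term in $\phi$ has bounded moments. By (4) and uniform integrability,

$$
p^{-1}\mathbb E[\phi(x_1;X,Y)^\top\phi(x_2;X,Y)\mid x_1,x_2]\to e^{L/2}\quad\text{in }L^2 .
$$

Averaging over one or both of $x_1,x_2$ gives

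$$
p^{-1}\mathbb E\|\bar\phi\|^2\to e^{L/2},\qquad p^{-1}\mathbb E[\tilde\phi(x_1;X,Y)^\top\tilde\phi(x_2;X,Y)\mid x_1,x_2]\to0\ \text{ in }L^2.\tag{6}
$$

Now let $(V_j,V_j')$ be independent copies of a centered pair with $\mathbb E\|V\|^4+\mathbb E\|V'\|^4\le Kp^2$ and $\|\operatorname{Cov}V\|\le K$, where $K\ge1$. Separating diagonal and off-diagonal terms, their averages satisfy

$$
\mathbb E\big(\bar V^\top\bar V'-n^{-1}\mathbb EV^\top V'\big)^2\le CK^2(p^2/n^3+p/n^2)=K^2\,o(\sigma^4).\tag{7}
$$

Applied to $\bar\phi$, this gives $\|\bar e\|^2=\sigma^2\{e^{L/2}+o_P(1)\}$. Moreover, $\beta^\top\bar e=O_P(n^{-1/2})$.

Next apply (7) to $\tilde\phi$, conditionally on the target points. By (4), $K$ then has bounded moments. This gives $\mathbb E\|\tilde e_1\|^4\lesssim\sigma^4$ and, with (6), $\mathbb E(\tilde e_1^\top\tilde e_2)^2=o(\sigma^4)$. For the latter bound, first remove the terms $j=1,2$, whose $L^4$ norms are $O(\sqrt p/n)$. Consequently,

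$$
\mathbb E\Big\|\frac1n\sum_i\tilde e_i\tilde e_i^\top\Big\|_F^2\le\frac{\mathbb E\|\tilde e_1\|^4}{n}+\mathbb E(\tilde e_1^\top\tilde e_2)^2=o(\sigma^4).
$$

*Step 3: reduction to two dimensions.* Let $\mathbf T=(T_i)_{i\le n}$. Steps 1 and 2 show that, in operator norm,

$$
\frac{2f_0\mathbf B}{\sqrt n}=\theta^m\frac{A_0\mathbf 1+A_1\mathbf T}{\sqrt n}\,\beta^\top+\frac{\mathbf 1}{\sqrt n}\,\bar e^\top+o_P(\theta^m+\sigma).\tag{8}
$$

The pairs $(\mathbf 1/\sqrt n,\mathbf T/\sqrt n)$ and $(\beta,\bar e/\|\bar e\|)$ are asymptotically orthonormal. If $\rho=\infty$, the first term dominates and the limit is one. Otherwise, after division by $\|\bar e\|^2$, the Gram matrix of (8) is within $o_P(1)$ of

$$
\begin{pmatrix}\rho&\pm\sqrt{\pi_0\rho}\\ \pm\sqrt{\pi_0\rho}&1\end{pmatrix}
$$

on the span of $\beta$ and $\bar e$, extended by zero. Its top eigenvalue is simple because $(\rho,\pi_0)\ne(1,0)$. The squared first coordinate of its top eigenvector is the stated limit. ∎

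### Proof of Theorem 3

Write $\mathbf B=\mathbf c\beta^\top+\mathbf F$ with $\mathbf c=\mathbf B\beta$. Let $\mathbf c^0$ have entries $\beta^\top b(x_i)$. By Theorem 1, $\|\mathbf c^0\|^2\asymp n\theta^{2m}$ with probability tending to one. By Lemmas 2 and 3,

$$
\|\mathbf c-\mathbf c^0\|^2=O_P\{p^{o(1)}(nh^2+1)\}.\tag{9}
$$

The law of $\mathbf F$ is invariant under rotations that fix $\beta$, and its rows have norm $O_\prec(\sigma)$. Its entries are therefore $O_\prec(n^{-1/2})$, and its largest column norm $\eta$ satisfies $\eta\prec1$.

(a) By (9), $\|\mathbf c\|\asymp\sqrt n\,\theta^m$ with probability tending to one, so $\sqrt s\,\eta=o_P(\|\mathbf c\|)$. Let $\Gamma$ be the sparse maximizer and $u=\mathbf B\Gamma/\|\mathbf B\Gamma\|$. Comparison with $\beta$ gives

$$
\|\mathbf c\|-\sqrt s\,\eta\le u^\top\mathbf B\Gamma\le|u^\top\mathbf c|+\sqrt s\,\eta .
$$

Hence $|u^\top\mathbf c|\ge\|\mathbf c\|/2$ with probability tending to one. The active entries of $\mathbf B^\top u$ then have modulus at least $c\|\mathbf c\|/\sqrt s-\eta>\eta$, while the inactive entries have modulus at most $\eta$. Since $\Gamma$ also maximizes $\Gamma^\top\mathbf B^\top u$ over $s$-sparse unit vectors, its support is $\mathcal A$.

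(b) Now (9) gives $\|\mathbf c\|^2=O_P(s)$, and (5) gives $\|\mathbf F\|_F^2=O_P(p)$. By rotational invariance, the columns of $\mathbf F$ in $\mathcal A$ carry an expected fraction at most $s/(p-1)$ of $\|\mathbf F\|_F^2$. Every unit vector supported on $\mathcal A$ thus has $\|\mathbf B\Gamma\|^2=O_P(s)$.

By (8), the average row of $\mathbf F$ has norm of order $\sigma$, and its direction is uniform in $\beta^\perp$. Its inactive coordinates are therefore independent standard normal variables times a common factor of order $n^{-1/2}$. As $s\le p^{1-\varepsilon}$, at least $s$ of them exceed $c\sqrt{\log p/n}$ with probability tending to one. Some unit vector on these coordinates has $\|\mathbf B\Gamma\|^2\ge c^2s\log p$. So no maximizer is supported on $\mathcal A$. ∎

### Proof of Corollary 1

Take $\gamma=\mathbb E\|x_1-x_2\|$, so that $\theta\sim1/p$. The average pairwise distance is a $2n^{-1/2}$-Lipschitz function of the predictors, and all sample standard deviations are $1+O_\prec(n^{-1/2})$. The kernel exponents are bounded w.o.p. Hence standardization and the estimated bandwidth multiply each weight by $1+O_\prec(n^{-1/2})$.

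W.o.p. the weights are bounded, including the one for $j=i$, and $\sup_{\|u\|=1}\mathbb P_n|u^\top Z|=O(1)$. In the original coordinates, the criterion therefore changes by a function with Lipschitz constant $O_\prec(n^{-1/2}+\sqrt p/n)$. By Lemma 2, each row of $\mathbf B$ changes by $O_\prec(h+n^{-1/2})$. Rescaling to standardized coordinates preserves this bound.

The change is $o(\sigma)$, so (8) is unaffected. In Theorem 3(a), it replaces $\eta\prec1$ by $\eta\prec1+\sqrt n\,h$. We still have $\sqrt s\,\eta=o_P(\sqrt n\,\theta^m)$, because $n\gtrsim sp^{2m+\varepsilon}$. In Theorem 3(b), the change has squared Frobenius norm $o_P(s)$. ∎

### Proof of Theorem 4

Put $\varsigma=\sigma+\theta^{m-1}$, $\mathcal G'=\mathcal G\cap\{\|\mu\|\le2p^{-\varepsilon}\}$ and $D_d=I+(d-1)\beta\beta^\top$. Symmetry gives $\tau=0$, so $2f_0H_0^{-1}=\operatorname{diag}(1,D_{1/v})$.

*Step 1: the derivative of the slope.* We have $\nabla_\mu w_\mu=w_\mu(x-\mu)/(1-\theta)$. Differentiate the estimating equation, holding the centering of $Z$ fixed. The implicit function theorem gives

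$$
\partial\tilde b/\partial\mu=(1-\theta)^{-1}(H_n^{-1}M_n)_{22},
$$

evaluated at $(\tilde\vartheta,\mu)$. Uniformly on $\mathcal G'$, we have $\tilde\vartheta\prec\sigma+\theta^m$, $M_n\prec\varsigma$ and $H_n^{-1}=H_0^{-1}+O(p^{-\varepsilon/7})$. Arguing as for (1),

$$
\{M(\tilde\vartheta,\mu)-M(0,\mu)\}_{22}=-2\,\mathbb E[f(0\mid T)(\tilde a+\tilde b^\top X)XX^\top]+O\{\|\tilde\vartheta\|(\|\tilde\vartheta\|+\theta\Lambda)\},
$$

where the expectation is over $X$ alone. The term in $\tilde b$ vanishes by symmetry. Lemmas 1(ii) and 2 give $2f_0\tilde a=U+\Delta_{11}+o(\varsigma)$. This is $o_P(\varsigma)$, since $U\prec\theta^m$ and $\Delta_{11}=O_P(n^{-1/2})$. Combining these facts with (2), (3) and Lemma 1(ii), we obtain

$$
2f_0\,\partial\tilde b/\partial\mu=D_{1/v}M_*+o_P(\varsigma),\qquad M_*=vA_1\theta^{m-1}\beta\beta^\top+\Delta_{22},
$$

uniformly on $\mathcal G'$.

*Step 2: the centered matrix.* Since $\mathcal G'$ is convex, the map $e(\mu)=2f_0\tilde b(\mu)-D_{1/v}M_*\mu$ is $\eta$-Lipschitz there, with $\eta=o_P(\varsigma)$. Condition on the sample, and extend $e$ to $\mathbb R^p$ with the same constant by Kirszbraun's theorem.

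Write the targets as $\delta g_i$, with $g_i$ standard normal. W.o.p. every $\delta\theta g_i$ lies in $\mathcal G'$. For unit vectors $u\in\mathbb R^N$ and $u'\in\mathbb R^p$, the sum $\sum_iu_i\,u'^\top e(\delta\theta g_i)$ is $\delta\theta\eta$-Lipschitz in $(g_1,\dots,g_N)$. Gaussian concentration and $1/4$-nets show that the matrix with rows $e(\delta\theta g_i)-\mathbb Ee(\delta\theta g_i)$ has norm $O_P(\delta\theta\eta\sqrt N)$.

Centering removes the common mean and cannot increase this norm. The sample covariance of the $g_i$ tends to $I$ in operator norm, and Step 3 shows that $\|\Delta_{22}\|=O_P(\sigma)$. The centered slope matrix $\mathbf B_c$ therefore satisfies

$$
\frac{4f_0^2}{N\delta^2\theta^2}\mathbf B_c^\top\mathbf B_c=D_{1/v}M_*^2D_{1/v}+o_P(\varsigma^2).\tag{10}
$$

By Lemma 2, the unsmoothed loss changes $\mathbf B_c$ by $O(h\sqrt N)$. This is negligible when $h=o(\delta\theta^m)$.

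*Step 3: a limiting norm.* Let $\hat\Delta=\Delta_{22}/(\sigma e^{L/4})$. Define $\Phi(x)=4$ for $x\le2$ and $\Phi(x)=x^2/(x-1)$ for $x>2$. We claim that, for fixed $r\in\mathbb R$ and $d>0$,

$$
\|D_d(r\beta\beta^\top+\hat\Delta)\|^2\xrightarrow{P}\Phi\big(d^2(1+r^2)\big).\tag{11}
$$

We use the spectrum universality theorem of Brailovskaya and van Handel (2024). Let $Q$ be a deterministic symmetric $q\times q$ matrix plus a sum of independent centered symmetric matrices, each of norm at most $R_0$. Put

$$
s_1^2=\|\mathbb E(Q-\mathbb EQ)^2\|,\qquad s_2^2=\sup_{\|u\|=\|u'\|=1}\operatorname{Var}(u^\top Qu').
$$

With probability at least $1-qe^{-x}$, the spectra of $Q$ and of a Gaussian matrix with the same mean and covariance are within Hausdorff distance $C(s_2x^{1/2}+R_0^{1/3}s_1^{2/3}x^{2/3}+R_0x)$.

Multiply $w_0$ by $\mathbb 1\{|\|X\|^2-p|\le\Lambda\sqrt p\}$, which has a negligible effect. Apply the theorem to the symmetric dilation of the matrix in (11). Here $R_0\le p^{o(1)}\sigma$, $s_1=O(1)$ and $s_2=O(p^{-1/2})$, so the distance tends to zero for $x=\log^2p$.

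Since $w_0$ is radial and $\operatorname{sgn}(Y)^2=1$, the entries of $\sqrt n\,\Delta_{22}$ have covariance

$$
c_p(I_{ab}I_{cd}+I_{ac}I_{bd}+I_{ad}I_{bc})-\bar M_{ab}\bar M_{cd}.
$$

Here $c_p=\mathbb E[w_0^2\|X\|^4]/\{p(p+2)\}\to e^{L/2}$, and $\bar M=\mathbb E[w_0\operatorname{sgn}(Y)XX^\top]$ has bounded norm. Adding an independent standard normal multiple of $\bar M$ cancels the last term, and the first term corresponds to a normal multiple of $I$. Both contribute $O_P(p^{-1/2})$ after normalization. We may thus replace $\hat\Delta$ by a GOE matrix $W$ with off-diagonal variance $1/p$.

Take $\beta$ as the first basis vector. Let $W_0$ be the lower block of $W$, and let $u\sim N(0,I/p)$ be the adjacent column, which is independent of $W_0$. Up to $o_P(1)$,

$$
D_d(r\beta\beta^\top+W)^2D_d=\begin{pmatrix}d^2(1+r^2)&d\,z^\top\\ d\,z&\Sigma\end{pmatrix},\qquad z=(rI+W_0)u,\quad\Sigma=W_0^2+uu^\top .
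$$

Since $\|W_0\|^2\le\|\Sigma\|\le\|W\|^2$, we have $\|\Sigma\|\to4$.

Write $\lambda>4$ as $(1+y)^2/y$ with $0<y<1$, and put $G=(\lambda I-W_0^2)^{-1}$. The semicircle law gives

$$
u^\top Gu\to\frac y{1+y},\qquad u^\top W_0Gu\to0,\qquad u^\top W_0^2Gu\to y .
$$

By the Sherman–Morrison formula, $z^\top(\lambda I-\Sigma)^{-1}z\to(1+r^2)y$. Take the Schur complement. The top eigenvalue exceeds $\lambda$ with probability tending to one if $d^2(1+r^2)(1+y)>\lambda$, and with probability tending to zero under the reverse strict inequality. The condition is equivalent to $d^2(1+r^2)>1+1/y$, which proves (11).

*Step 4: the correlation.* If $\ell=\infty$, the rank-one term in $M_*$ dominates, and (10) gives the limit one.

Otherwise, $M_*/(\sigma e^{L/4})=Q+o_P(1)$, where $Q=r\beta\beta^\top+\hat\Delta$ and $(1+r^2)/v^2=\ell$. We read off the eigenvector by perturbing the eigenvalue, as in Bandeira et al. (2024). By (10) and (11), $\|QD_{1/v}\hat\Gamma_c\|^2\to\Phi(\ell)$.

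Fix $\ell'>0$ and choose $d$ with $d^2(1+r^2)=\ell'$. The vector $D_d^{-1}D_{1/v}\hat\Gamma_c$ has squared norm $1+(\ell/\ell'-1)(\beta^\top\hat\Gamma_c)^2$. Applying $QD_d$ to it and using (11) gives

$$
\Phi(\ell)\le\Phi(\ell')\big\{1+(\ell/\ell'-1)(\beta^\top\hat\Gamma_c)^2\big\}+o_P(1).
$$

The function $\Phi$ is continuously differentiable. Letting $\ell'$ approach $\ell$ from each side shows that $(\beta^\top\hat\Gamma_c)^2\to\ell\,\Phi'(\ell)/\Phi(\ell)$ in probability. This equals $0$ for $\ell\le2$ and $1-1/(\ell-1)$ for $\ell>2$. ∎
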